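# How Far Does HyperLogLog Extend? The Size of Composable Sketches for Subquadratic Frequency Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperLogLog counts distinct keys with a composable sketch of double-logarithmic size. Cohen obtained the same size for a large family of concave sublinear statistics $\sum_x f(w_x)$ of the key frequencies, and asked whether sample-based sketching must stop at linear growth.

We determine the optimal sketch size, at any fixed relative error, for every nondecreasing $f$ that satisfies a Lipschitz-type subquadratic growth condition. Values are positive integers with sum at most $N$, and random hash functions are free. The size is $\Theta(\log\log N+\log K)$ bits, where $K$ is essentially the largest factor by which $f(w)/w$ increases. Double-logarithmic size is therefore possible exactly when $K$ is polylogarithmic. In contrast, sample-based sketches, which we formalize as those with an idempotent merge, need $\Omega(K)$ bits.

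Our main tool is a composable approximate counter for signed sums with stable coefficients. At fixed accuracy it stores an exponent and $O(1)$ further bits in expectation, on any merge tree. It also gives composable sketches of $O(\epsilon^{-2}+\log N)$ bits for the frequency moments with $1<p<2$, which is optimal when $N\ge C\epsilon^{-2}$.

## 1 Introduction

A data set $W$ is a multiset of elements $e=(e.key,e.value)$. In this paper the values are positive integers with sum at most $N\geq4$, and the key domain has size at least $N$. The *weight* $w_x$ of a key $x$ is the total value of its elements. For a nondecreasing function $f$, normalized so that $f(0)=0$ and $f(1)=1$, we want to estimate
$$f(W)=\sum_x f(w_x).$$

A *composable sketch* of size $s$ consists of three rules. The first maps an element to an $s$-bit state, the second merges two states into one, and the third maps a state to an estimate. The rules may depend on $f$ and $N$, and may use fresh coins and shared random hash functions. As in [10, 12], we charge for the state only, and not for the hash functions or for computation. The sketch has *relative error* $\epsilon$ if, for every $W$ and every fixed merge tree, the estimate lies in $(1\pm\epsilon)f(W)$ with probability at least $2/3$.

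A *streaming algorithm* is defined in the same way, with one rule that updates the state by one element. It knows its position in the stream only if it stores it. Every composable sketch gives a streaming algorithm with one more state.

For distinct counting, HyperLogLog [12] achieves size $O(\epsilon^{-2}+\log\log N)$ when its registers are stored as offsets. Cohen [10] brought double-logarithmic size to the nonnegative combinations of the functions $1-e^{-tw}$, and to all concave sublinear functions up to an error of about 12%. Her sketches map each element to random output elements and pass these to a (max-)distinct counter. She asked for the limits of this approach, and suspected that sample-based sketches are confined to (sub)linear statistics.

Pettie and Wang [21] later derived sketches for the same nonnegative combinations from subordinators. Chen, Indyk and Woodruff [9] treated hard capping at constant thresholds. Jayaram and Woodruff [15] obtained $O(\epsilon^{-2}(\log\log N+\log(1/\epsilon)))$ bits for the moments $f(w)=w^p$ with $p<1$, and for additive estimation of entropy, a statistic of type $w\log w$.

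Less is known for faster growth. For $1<p<2$, stable projections use $O(\epsilon^{-2}\log N)$ bits [14, 16]. The rounding scheme of [15] essentially replaces $\log N$ by the logarithm of the depth of the merge tree, which is no saving on long paths. The lower bound recorded there for free hash functions is $\Omega(\epsilon^{-2})$ [23]. For $p=2$, Braverman and Zamir [5] proved the lower bound $\Omega(\epsilon^{-2}\log(\epsilon^2N))$. Swartworth, Woodruff and Zhou [22] showed that on streams with weights at most $B$, the multiplicative $\log N$ can be replaced by $\mathrm{polylog}(B/\epsilon)$.

The zero-one laws of [7, 8] cover general $f$, but they do not distinguish $\log\log N$ from $\mathrm{polylog}\,N$. It has thus remained open which statistics have sketches as small as HyperLogLog, and what determines the size for the others.

### Contributions overview and organization

For constants $A\ge1$ and $1\le q<2$, call $f$ *$(A,q)$-subquadratic* if
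$$f(b)-f(a)\le A\big((b/a)^q-1\big)f(a)\qquad\text{for all integers }1\le a\le b. \tag{1}$$
This holds whenever the slope of $\log f$ against $\log w$ is bounded, and is eventually at most a constant less than 2. Neither concavity nor convexity is required. Define the *superlinearity* of $f$ as
$$K=K_f(N)=\max_{1\le a\le b\le N}\ \min\Big\{\frac{f(b)/b}{f(a)/a},\ \frac Nb\Big\}. \tag{2}$$
The term $N/b$ only ensures that our hard instances have total value at most $N$.

**Theorem 1.** *Let $f$ be $(A,q)$-subquadratic and $0<\epsilon\le1/2$. The following hold with constants that depend only on $A$ and $q$.*

*(a) There is a composable sketch for $f(W)$ with relative error $\epsilon$ and size $O(\epsilon^{-9}(\log\log N+\log K))$.*

*(b) Every streaming algorithm for $f(W)$ with relative error $1/2$ has size at least $\max\{\log\log N,\frac13\log K\}-O(1)$, even when all values are 1.*

*For fixed $\epsilon$, the optimal size in both models is therefore $\Theta(\log\log N+\log K)$.*

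We have not optimized the power of $\epsilon$. Part (a) covers every concave $f$ at arbitrarily small error, and it reaches well past linear growth.

The sketches in part (a) must work differently from HyperLogLog. Call a sketch *sample-based* if, once the hash functions are fixed, its merge is deterministic, associative, commutative and idempotent. This covers HyperLogLog, MinHash, max-distinct and all-threshold sketches, applied after any randomized element mapping. For this class we confirm Cohen's suspicion in a quantitative form.

**Theorem 2.** *Let $f$ be nondecreasing with $K\ge16$. Every sample-based sketch for $f(W)$ with relative error $1/2$ has size at least $K/96$, even if its estimator is also given $\sum_xw_x$.*

For moments we also obtain the optimal dependence on $\epsilon$.

**Theorem 3.** *For fixed $1<p<2$ and any $0<\epsilon\le1/2$, there is a composable sketch for $\sum_xw_x^p$ with relative error $\epsilon$ and size $O(\epsilon^{-2}+\log N)$. This is optimal, even among streaming algorithms, when $N\ge C\epsilon^{-2}$.*

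This closes the gap left in [15] for $1<p<2$, with free hash functions and on every merge tree. The abstract of the first version of [5] announced that its lower bound extends to $1<p<2$. Theorem 3 rules out such an extension in our model. The result for $p=2$ is unaffected.

Section 2 discusses the parameter $K$, and Section 3 proves the lower bounds. Section 4 constructs the signed counter. Sections 5 and 6 apply it to moments and to general $f$. Logarithms are base 2. The letters $C,c$ denote positive constants that depend only on $A$ and the fixed exponents, and may change from line to line.

## 2 Superlinearity

Write $R(a,b)=\frac{f(b)/b}{f(a)/a}$. Condition (1) implies $f(b)\le A(b/a)^qf(a)$, and so $R(a,b)\le Ab/a$. We first check that the term $N/b$ in (2) has little effect.

**Lemma 2.1.** *If $f$ is $(A,q)$-subquadratic, then $R(a,b)\le4AK^2$ for all $1\le a\le b\le N$.*

*Proof.* If $b\le4Ka$, then $R(a,b)\le4AK$. Otherwise $b'=\lfloor b/(2K)\rfloor$ is at least $\max\{a,b/(4K)\}$. Since $N/b'>K$, definition (2) gives $R(a,b')\le K$. Hence $R(a,b)=R(a,b')R(b',b)\le K\cdot4AK$. ∎

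Together with Theorem 1, this gives a characterization.

**Corollary 2.2.** *At any fixed relative error $\epsilon\le 1/2$, a subquadratic $f$ has composable sketches of size $O(\log\log N)$ if and only if there is a constant $d$ with $R(a,b)\le d\log^d(2b)$ for all $a\le b$.*

Table 1 gives examples.

| $f(w)$ | $K$ | Composable size | Sample-based size |
|---|---|---|---|
| concave | $1$ | $\Theta(\log\log N)$ | $\Omega(\log\log N)$ |
| $w\log^d(1+w)$, $d>0$ | $\Theta(\log^dN)$ | $\Theta(\log\log N)$ | $\Omega(\log^dN)$ |
| $w\,2^{\log^\gamma w}$, $0<\gamma<1$ | $2^{\Theta(\log^\gamma N)}$ | $\Theta(\log^\gamma N)$ | $2^{\Omega(\log^\gamma N)}$ |
| $w^p$, $1<p<2$ | $\Theta(N^{1-1/p})$ | $\Theta(\log N)$ | $\Omega(N^{1-1/p})$ |

*Table 1: Sketch sizes in bits at fixed relative error.*

## 3 Lower bounds

Let $a\le b$ attain the maximum in (2), and put $t=\lceil b/a\rceil\le2b/a$. Then
$$(Kb/a)\,f(a)\le f(b)\qquad\text{and}\qquad Kb\le N. \tag{3}$$
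A *packet* for a key $x$ consists of $a$ copies of the element $(x,1)$. Both arguments hide $t$ packets of one key among about $Kt$ other packets.

### 3.1 Streaming algorithms

We use the Markov chain tree theorem [17]. It states that if a stochastic matrix has a unique stationary distribution $\mu$, then $\mu(i)$ is proportional to the sum, over spanning trees directed toward $i$, of the product of the transition probabilities on the tree. Leighton and Rivest [17] applied it to finite-memory estimation. The entrywise perturbation estimate below is of the kind proved by O'Cinneide [20].

*Proof of Theorem 1(b).* Let $S=2^s$ be the number of states.

Consider the data sets with $4^j\le N$ keys of weight 1. Their intervals of valid estimates are disjoint. For fixed hash functions, the success probabilities on these data sets therefore sum to at most $S$. Thus $S=\Omega(\log N)$.

For the second bound we may assume that $K$ exceeds a large constant. Put
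$$n=\frac{Kb}{1200Aa},\qquad \gamma=\frac1{n+1},\qquad \eta=\frac{100t}{n}=O(1/K).$$
We generate a stream of packets, stopping before each packet with probability $\gamma$. The number $L$ of packets has $\mathsf EL=n$ and $\mathsf EL(L-1)=2n^2$. Under distribution $D_0$, the keys of the packets are independent and uniform in $[N]$. Under $D_1$, we draw a uniform key $x^*$ and also replace the key of each packet by $x^*$ independently with probability $\eta$.

By (3) and Markov's inequality, the total value exceeds $N$ with probability at most $0.01$. Under $D_0$,
$$\mathsf Ef(W)\le Af(a)\,\mathsf E\sum_x(w_x/a)^2=Af(a)\Big(n+\frac{2n^2}N\Big)\le\frac{f(b)}{400},$$
so $f(W)\le f(b)/4$ with probability at least $0.99$. Under $D_1$, the number of replaced packets is geometric with mean $100t$. With probability at least $0.99$ it is at least $t$, and then $f(W)\ge f(b)$. Comparing the estimate with $f(b)/2$ thus distinguishes $D_0$ from $D_1$ with advantage at least $1/4$.

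Now fix the hash functions. Let $P_x$ be the $S\times S$ transition matrix of a packet for $x$, and let $P$ be the average of $P_x$ over $x\in[N]$. Apply Markov's inequality to each entry. With probability at least $0.99$ over $x^*$, we get $P_{x^*}\le100S^2P$ entrywise. For such an $x^*$, the matrix $P'=(1-\eta)P+\eta P_{x^*}$ satisfies
$$(1-\eta)P\le P'\le(1+100S^2\eta)P. \tag{4}$$

Let $\nu$ be the initial distribution. Under $D_0$ the final state has law $\mu=\gamma\nu(I-(1-\gamma)P)^{-1}$. This is the unique stationary distribution of the matrix $(1-\gamma)P+\gamma\mathbf 1\nu$. Under $D_1$ the law $\mu'$ arises in the same way from $P'$, and these two matrices also satisfy (4). A spanning tree has $S-1$ edges, so for every state $i$,
$$\mu'(i)\ge\Big(\frac{1-\eta}{1+100S^2\eta}\Big)^{S-1}\mu(i)\ge(1-101S^3\eta)\,\mu(i).$$
The advantage is therefore at most $0.01+101S^3\eta$. Hence $S^3=\Omega(K)$. ∎

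### 3.2 Sample-based sketches

The first step below is the rank bound for union-composable maps that appears in [11].

*Proof of Theorem 2.* Fix the hash functions. The states form a semilattice whose join is the merge. In a list of states, call an entry *essential* if it is not below the join of the other entries. Distinct nonempty sets of essential entries have distinct joins, so at most $s$ entries are essential.

Let $n=\lfloor Kb/(8a)\rfloor$ and draw distinct keys $x_1,\dots,x_{n+t}$ uniformly at random. The data set $W_0$ has one packet for each of these keys. The data set $W_1$ has one packet for each of $x_1,\dots,x_n$, and $t$ packets for $x_{n+1}$. We have $n+t\le Kb/(4a)$. By (3), both sets have the same total value, which is at most $N$, and
$$f(W_0)\le f(b)/4,\qquad f(W_1)\ge f(b).$$

Use the same coins for the $n$ common packets. In either data set, the states of these packets and of any one further packet form an exchangeable list. The further packet is therefore essential with probability at most $s/(n+1)$. It follows that both final states equal the join of the common packets, except with probability at most $2ts/(n+1)\le32s/K$. The estimator distinguishes $W_0$ from $W_1$ with advantage at least $1/3$, so $s\ge K/96$. ∎

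## 4 Signed composable counters

Morris counters [19] approximate sums of positive numbers. Signed sums are harder because of cancellation. Even finding the sign of a sum of $n$ random signs needs $\Omega(\log n)$ bits [4]. We show that this cost disappears when the error is measured against a variation of order less than 2.

Let real inputs $y_1,y_2,\dots$ sit at the leaves of a merge tree, from left to right. Fix $\beta\in(1,2)$, put $\theta=2-\beta$, and let
$$V=\max\sum_I\Big|\sum_{e\in I}y_e\Big|^\beta,$$
where the maximum is over families of disjoint intervals $I$ of leaves.

The counter collects small contributions in blocks, within which they cancel. Because $\beta<2$, the block sums have a small total square. We can therefore keep a small random fraction of the blocks and scale them up. The others need no memory.

### 4.1 The counter

Let $\rho$ be the reciprocal of a sufficiently large integer, and set
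$$\rho_i=\rho^{(3/2)^i},\qquad\pi_i=\rho_i^{\theta/4}\qquad(i\ge0).$$
A nonempty counter has an integer *rank* $r$, and a register $z_i$ for each *tier* $i\ge0$. Only finitely many registers are nonzero, and $|z_0|\le2^r$. The empty counter is the identity for merging, so we may assume that all inputs are nonzero.

The operation $\mathrm{Round}_i(x)$ rounds $x$ without bias to an adjacent multiple of $g=\rho_i^{10}2^r$. Its variance is at most $\min\{g^2,g|x|\}$, and its expected absolute value is $|x|$.

**Algorithm 1: Counter operations.**

- **Init$(y)$.** Set $r\leftarrow\lceil\log|y|\rceil$ and $z_0\leftarrow\mathrm{Round}_0(y)$. Set the other registers to 0.
- **Close$(i)$**, for $i\ge1$. Return $z_i/\pi_i$ with probability $\pi_i$, and 0 otherwise. Reset $z_i$ to 0.
- **Drain$(j)$.** Start with $x=0$. For the tiers $i>j$ in decreasing order, add $\mathrm{Round}_i(x)$ to $z_i$ and set $x\leftarrow\mathrm{Close}(i)$. Return $x$.
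- **Value.** Return $z_0+\mathrm{Drain}(0)$.
- **Merge.** Call the counter of larger rank $r$ *heavy* and the other, of rank $r'$, *light*. In a tie the left one is heavy. The *entry tier* $j$ is the largest $i\ge1$ with $2^{r'}\le\rho_i2^r$, or 0 if there is none. Compute the Value $v$ of the light counter, and update the heavy counter as follows.
  1. Set $x\leftarrow v+\mathrm{Drain}(j)$.
  2. For $i=j,\dots,1$: set $x\leftarrow\mathrm{Round}_i(x)$ and add $x$ to $z_i$. With probability $\min\{1,|x|/(\rho_i^22^r)\}$, set $x\leftarrow\mathrm{Close}(i)$. Otherwise end the merge.
  3. Add $\mathrm{Round}_0(x)$ to $z_0$. If $|z_0|>2^r$, replace the counter by Init$(z_0)$.

Each leaf calls Init, and the output is the Value at the root.

To store a counter compactly, we toss the coin for the next Close$(i)$ in advance, whenever $z_i$ is reset. Tier $i$ is *awake* if the toss succeeds. Otherwise $z_i$ has no effect on the rest of the computation, and we do not store it. The stored state consists of the rank and a *body*, which is a self-delimiting encoding of $z_0$ and of the awake tiers with their registers.

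This implementation has the same output distribution as Algorithm 1. We analyze Algorithm 1 as written. The pending tosses are then independent of its state.

### 4.2 Bounding the noise

Process the tree in postorder, ending with the call to Value at the root. Each Round and each Close creates a *noise term*, which is its output minus its input. These terms are martingale differences. The registers of a counter sum to the inputs plus the noise in its subtree.

Each operation has the rank of the counter on which it acts, and the rounding in Init has the new rank. The *variance* of a family of noise terms is the expected sum of their squares. For a fixed input, only finitely many operations can create nonzero noise, and each has finitely many outcomes.

We begin with a standard count of martingale jumps (cf. [18]).

**Lemma 4.1.** *Select a family of noise terms of variance $\sigma^2$, where each term is selected before it is drawn. Consider any random family of disjoint pieces, each a union of at most three time intervals. Let the total of a piece be the sum of the inputs and selected noise terms in it. The expected number of pieces whose total has absolute value at least $\tau$ is at most $C(V\tau^{-\beta}+\sigma^2\tau^{-2})$.*

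*Proof.* Such a piece has an interval on which either the inputs or the selected terms have a sum of absolute value at least $\tau/6$. There are at most $V(6/\tau)^\beta$ intervals of the first kind.

For the second kind, stop the martingale of selected terms each time it has moved by at least $\tau/12$ since the previous stop. Every such interval contains a stop. The increments between stops are orthogonal, so the expected number of stops is at most $144\sigma^2/\tau^2$. ∎

A *block* of tier $i$ is the lifetime of $z_i$ from a reset to the next Close$(i)$. Its *content* is the value of $z_i$ when it is closed. Its *mass* is the sum of the absolute values of all numbers added to it except the last.

Fix a rank $r$. Let $n_i$ be the expected number of calls to Close$(i)$ at that rank. Let $L_i$ be the expected sum of the absolute values of their outputs, and $Q_i$ the expected sum of the squares.

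Every number counted in the mass survived the random choice in step 2. Since $(1-x)e^x\le1$, the quantity $\exp(\text{mass}/(\rho_i^22^r))$, set to zero when the block closes, is a supermartingale. Every block that receives a number is eventually closed. Applying the maximal inequality from the time a block receives its first number gives
$$\mathsf E\,\#\{\text{tier-}i\text{ blocks of rank }r\text{ with mass}>t2^r\}\le n_i\,e^{-t/\rho_i^2}. \tag{5}$$

A node is *$r$-minimal* if its counter has rank at least $r$ and no child's counter does. Put $\Lambda_r=V2^{-\beta r}$, so that $4^r\Lambda_r=V2^{\theta r}$.

**Lemma 4.2.** *If $\rho$ is below a constant that depends on $\beta$, the following hold for every $r$.*

*(a) The expected number of $r$-minimal nodes is at most $C\Lambda_r$.*

*(b) For all $i\ge1$,*
$$n_i\le\rho_i^{-12}\Lambda_r,\qquad L_i\le2\rho_i^{-6}\,2^r\Lambda_r,\qquad Q_i\le\rho_i^{2\theta/3}\,4^r\Lambda_r.$$

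*(c) The noise of rank $r$ has variance at most $C\rho^\theta\,4^r\Lambda_r$.*

*Proof.* We use induction on $r$. There is no noise below the least rank of a leaf, which starts the induction. For small $\rho$, summing (c) gives, for every $r'<r$,
$$\text{the noise of ranks at most }r'\text{ has variance at most }V2^{\theta r'}. \tag{6}$$
We use (c) only through (6), so the constants do not accumulate.

An $r$-minimal node calls Init$(z)$ with $|z|>2^{r-1}$. Here $z$ is the sum of the inputs and the noise of rank below $r$ in its subtree. These subtrees are disjoint, so Lemma 4.1 and (6) prove (a).

Rescale the inputs so that $r=0$, and write $\Lambda=\Lambda_0=V$.

*Light counters.* Ranks do not decrease toward the root. The nodes of rank at least $r'$ therefore form a tree whose leaves are the $r'$-minimal nodes. A light counter has rank at least $r'$ only at a branching node of this tree. So for $r'\le0$, the expected number of calls to Value at ranks at least $r'$, including the final call, is at most $C\Lambda_{r'}$.

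A merge of rank 0 with entry tier at most $i$ has $2^{r'}>\rho_{i+1}$. Since $\rho_{i+1}^{-\beta}\le\rho_i^{-3}$,
$$\mathsf E\,\#\{\text{merges of rank 0 with entry tier}\le i\}\le C\rho_i^{-3}\Lambda. \tag{7}$$

A Value $v$ of rank $r'<0$ is a number of absolute value at most $2^{r'}$ plus an output of Close$(1)$. By induction, the expected sum of $v^2$ over these calls is at most $C2^{\theta r'}\Lambda$. Summing over the ranks with $2^{r'}\le\rho_i$ gives, for $i\ge1$,
$$\mathsf E\sum_{\text{merges of rank 0 with entry tier }i}v^2\le C\rho_i^\theta\Lambda. \tag{8}$$

We prove (b) by downward induction on $i$. Sufficiently deep tiers receive only zeros, so $L_i=Q_i=0$ for them. Assume the bounds on $L_k$ and $Q_k$ for $k>i$. In particular, $L_{i+1}\le2\rho_i^{-9}\Lambda$ and $Q_{i+1}\le\rho_i^\theta\Lambda$.

*Rounding and the number of blocks.* Except in merges with entry tier $i$, the argument of $\mathrm{Round}_i$ is an output of Close$(i+1)$. By (7), the variance of the rounding noise in tier $i$ is at most
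$$\rho_i^{10}L_{i+1}+\rho_i^{20}\cdot C\rho_i^{-3}\Lambda\le C\rho_i\Lambda. \tag{9}$$
Tier $i$ is closed in a call to Value, in a merge with entry tier at most $i$, or by the random choice on a rounded output of Close$(i+1)$. Hence
$$n_i\le C\rho_i^{-3}\Lambda+\rho_i^{-2}L_{i+1}\le C\rho_i^{-11}\Lambda\le\rho_i^{-12}\Lambda.$$

*Contents of blocks.* Select all noise of ranks $r'$ with $2^{r'}\le\rho_i$, all noise of rank 0 in tiers $k>i$, and the rounding noise of rank 0 in tier $i$. The noise of Close$(k)$ has variance at most $Q_k$. By (6), (9) and the induction hypothesis, the selected terms have variance at most $C\rho_i^\theta\Lambda$.

Consider a block $B$ of tier $i$ and rank 0 that starts at a node $a_0$. When the work at $a_0$ ends, $z_k=0$ for all $k\ge i$. The counter then passes as the heavy counter through merges $a_1,\dots,a_m$, where $m\ge0$, all with entry tier at least $i$. The block is closed either in step 2 at $a_m$ or by the next Drain of this counter. In both cases $z_k=0$ for $k>i$ at that moment.

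All noise in the light subtrees of $a_1,\dots,a_m$, and in their calls to Value, is selected. Form a piece from the time spent in the subtree of $a_m$ outside the subtree of $a_0$, which is at most two intervals, and from the closing Drain if there is one. The closing itself, and the operations that follow it in this piece, are not selected. So the content $z_B$ equals the total of the piece.

The pieces of different blocks are disjoint. Indeed, a merge occurs among $a_1,\dots,a_m$ for at most one block, its light subtree contains no operation of rank 0, and no Drain at that merge closes tier $i$ at rank 0. Lemma 4.1 now gives
$$\mathsf E\,\#\{B:|z_B|\ge\tau\}\le C\Lambda\big(\tau^{-\beta}+\rho_i^\theta\tau^{-2}\big). \tag{10}$$
Integrating over $\tau\ge\rho_i^6$,
$$L_i=\mathsf E\sum_B|z_B|\le n_i\rho_i^6+C\Lambda\rho_i^{-6}\big(\rho_i^{6\theta}+\rho_i^\theta\big)\le2\rho_i^{-6}\Lambda.$$

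*Squares of contents.* Let $m_B$ be the mass of $B$, and $x_B$ the last number added to it. Since $|z_B|\le m_B+|x_B|$,
$$z_B^2\le\min\{z_B^2,4\rho_i^2\}+4x_B^2+4m_B^2\,\mathbf 1[m_B>\rho_i].$$
We bound the expected sum of each term over the blocks.

- For the first term, integrate (10) against $2\tau\,d\tau$ on $[\rho_i^7,2\rho_i]$ and add $n_i\rho_i^{14}$. This gives at most $C\rho_i^\theta\log(1/\rho_i)\Lambda$.
- For the second, (8), (9) and the bound on $Q_{i+1}$ give at most $C\rho_i^\theta\Lambda$.
- For the third, (5) gives at most $Cn_ie^{-1/\rho_i}\le C\rho_i\Lambda$.

Therefore
$$Q_i=\pi_i^{-1}\,\mathsf E\sum_Bz_B^2\le C\rho_i^{3\theta/4}\log(1/\rho_i)\Lambda\le\rho_i^{2\theta/3}\Lambda,$$
which completes (b).

Bound (9) also holds for the rounding in step 3, with $i=0$. By (a), the rounding in Init contributes at most $C\rho^{20}\Lambda$. Adding these to (9) and $Q_i$ over all $i\ge1$ gives (c). ∎

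### 4.3 Stable inputs

Fix $p\in(1,2)$ and take $\beta=(p+2)/2$. Following Indyk [14], hash each key $x$ to an independent symmetric $p$-stable variable $\xi_x$, with $\mathsf E\cos(t\xi_x)=e^{-|t|^p}$. An element $(x,v)$ with real $v>0$ has input $\xi_xv$. If $u$ is the vector of key weights, the sum of the inputs $y=\sum_x\xi_xu_x$ is distributed as $\|u\|_p\,\xi$.

The next lemma uses positivity of the values through a chaining argument, as in [6].

**Lemma 4.3.** $\mathsf EV^{1/\beta}\le C\|u\|_p$.

*Proof.* Assume $\|u\|_p=1$. Fix $\gamma\in(p,\beta)$ and condition on all the $|\xi_x|$. Insert the elements in order, each continuously over one unit of time. Let $a_x(t)$ be $|\xi_x|$ times the weight of $x$ at time $t$, and put
$$Y(t)=\sum_x\operatorname{sign}(\xi_x)\,a_x(t),\qquad\Phi(t)=\sum_xa_x(t)^\gamma.$$
The increments over a time interval $I$ satisfy
$$\mathsf EY(I)^2=\sum_xa_x(I)^2\le\Big(\sum_xa_x(I)^\gamma\Big)^{2/\gamma}\le\Phi(I)^{2/\gamma}.$$

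Let $\mathcal D_k$ be the partition of time into $2^k$ intervals with equal increments of $\Phi$. Up to endpoints, every interval is a disjoint union of members of these partitions, with at most two from each. By continuity and Minkowski's inequality,
$$V^{1/\beta}\le2\sum_{k\ge0}\Big(\sum_{I\in\mathcal D_k}|Y(I)|^\beta\Big)^{1/\beta}.$$
The conditional expectation of the right side is at most $2\sum_k2^{k/\beta-k/\gamma}\,\|(\xi_xu_x)_x\|_\gamma$, and the series converges.

Finally, split the entries $\xi_xu_x$ at absolute value 1 and use $\Pr[|\xi|>t]\le Ct^{-p}$. The large entries have expected $\ell_1$ norm at most $C\sum_xu_x^p=C$. The small entries have expected sum of $\gamma$-th powers at most $C$. Hence $\mathsf E\|(\xi_xu_x)_x\|_\gamma\le C$. ∎

Define the *cost* of a counter as the length of its body plus $\big|r-\log\|u\|_p\big|$.

**Theorem 4.4.** *For $0<\eta\le1/2$, there is a choice of $\rho\ge\eta^{C}$ such that, for every nonempty set of elements and every merge tree:*

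*(a) $\mathsf E\,|\mathrm{Value}-y|\le\eta\|u\|_p$;*

*(b) $\Pr[\mathrm{cost}>C\log(1/\eta)+t]\le Ce^{-ct}$ for all $t\geq 0$.*

*Proof.* (a) Condition on $\xi$. If the rank at the root is at most $R$, the error equals the sum of the noise of ranks at most $R$. By Lemma 4.2(a,c) and Chebyshev's inequality,
$$\Pr[|\mathrm{Value}-y|>t]\le CV2^{-\beta R}+C\rho^\theta V2^{\theta R}t^{-2}.$$
Take $2^R$ within a factor 2 of $t\rho^{-\theta/2}$. The bound becomes $C\rho^{\theta\beta/2}Vt^{-\beta}$. Since $\beta>1$, the expected absolute error is at most $C\rho^{\theta/2}V^{1/\beta}$. Now apply Lemma 4.3.

(b) Rescale by a power of 2 so that $1\le\|u\|_p<2$, and let $t\ge1$ be an integer. By Lemma 4.3 and the boundedness of the stable density,
$$V\le2^{\theta t/4}\quad\text{and}\quad|y|\ge2^{-\theta t/4},$$
except with probability $Ce^{-ct}$. Condition on such a $\xi$.

Lemma 4.2(a) gives $\Pr[r>t]\le CV2^{-\beta t}\le C2^{-t/2}$. If $r\le-t$, then $y$ equals $z_0$, plus an output of Close$(1)$ of rank at most $-t$, minus the noise of ranks at most $-t$. Lemma 4.2(b,c) therefore gives
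$$\Pr[r\le-t]\le C\big(4^{-t}+V2^{-\theta t}\big)/y^2\le C2^{-\theta t/4}.$$

The body has length
$$O\Big(\log(1/\rho)+\sum_{i\text{ awake}}\log(1/\rho_i)+\sum_{i\ge1}|z_i|2^{-r}\Big).$$
The first sum has an exponential tail, because
$$\mathsf E\prod_{i\text{ awake}}\rho_i^{-\theta/8}\le\prod_i\big(1+\rho_i^{\theta/8}\big)\le C.$$
If the second sum exceeds $4t$, then some tier $i$ has a block of mass greater than $4t\rho_i2^r$. By (5), the probability that this happens with $r>-t$ is at most
$$\sum_{r>-t}\sum_{i\ge1}\Lambda_r\rho_i^{-12}e^{-4t/\rho_i}\le CV2^{\beta t}e^{-4t}\le Ce^{-t}.\qquad∎$$

We call this structure an *$\eta$-counter*. The theorem applies at every node of a merge tree. By (b) and the exponential moment bound, independent counters with parameters $\eta_1,\eta_2,\dots$ satisfy
$$\Pr\Big[\text{total cost}>C\sum_k\log(1/\eta_k)+Ct\Big]\le e^{-t}. \tag{11}$$
The same holds for independent pairs of counters.

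## 5 Frequency moments

We combine the cosine estimator of [16] with a telescoping sum over accuracies. The latter is multilevel Monte Carlo [13], which was applied to norm estimation in [24].

*Proof of Theorem 3.* One counter with a small constant $\eta$ gives $G=|\mathrm{Value}|$ such that $\|w\|_p/G\in[1/C,C]$ with probability at least $0.95$. Condition on such a $G$.

Let $C_0$ be a large constant and $J=\lceil\log(C_0/\epsilon)\rceil$. For each $1\le j\le J$, keep $k_j=\lceil C_0\epsilon^{-2}2^{-j/2}\rceil$ independent pairs. A pair consists of a $2^{-j}$-counter and a $2^{1-j}$-counter with the same variables $\xi_x$. If their Values are $Y$ and $Y'$, put
$$\Delta=\cos(Y/G)-\cos(Y'/G).$$
For $j=1$, omit the second counter and its term. Let $Z$ be the sum over $j$ of the average of $\Delta$ over the $k_j$ pairs.

The expectations telescope, so Theorem 4.4(a) gives
$$\big|\mathsf EZ-\exp(-\|w\|_p^p/G^p)\big|\le C2^{-J}\le C\epsilon/C_0.$$
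Also $\mathsf E\Delta^2\le2\,\mathsf E|\Delta|\le C2^{-j}$, and so $\operatorname{Var}Z\le\sum_jC2^{-j}/k_j\le C\epsilon^2/C_0$. For large $C_0$, the estimate $-G^p\ln Z$ has relative error at most $\epsilon$ with probability at least $0.95$.

We store the bodies, the first rank, and the differences of consecutive ranks, with the integers in signed unary. At any node all the counters summarize the same weight vector, whose norm is in $[1,N]$. So the length is $O(\log N+\text{total cost})$. We have $\sum_jjk_j=O(\epsilon^{-2})$, and the tree has fewer than $2N$ nodes. By (11) with $t=\ln(200N)$, the length is $O(\epsilon^{-2}+\log N)$ at all nodes with probability at least $0.99$. A sketch that would exceed this length enters a permanent failure state.

For optimality, Theorem 1(b) gives $\Omega(\log N)$. Woodruff [23] proves that one-pass estimation of a moment with $p\ne1$ needs $\Omega(\epsilon^{-2})$ bits. His bound uses $O(\epsilon^{-2})$ unit elements and allows shared randomness (see also [15]). ∎

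## 6 General subquadratic statistics

We now prove Theorem 1(a). As in [10], we map data elements to output elements and sketch a simpler statistic of the output. Here that statistic is an $\ell_p$ norm.

The mapping depends on a guess for $F=f(W)$. A composable sketch does not know how much data will later be merged into it, so we carry about $\log K+\log\log N$ guesses at once. For fixed $\epsilon$, the counters of Section 4 let us do this with $O(1)$ bits per guess on average.

Assume that $W$ is nonempty, so $1\le F\le AN^2$. Let $\delta=c\epsilon$ for a small constant $c$, and set
$$p=\frac{q+2}2,\qquad H=4AK^2(1+\ln N),\qquad M=\lceil(H/\delta^5)^2\rceil.$$
Then $HM^{1-p}\le\delta^5$ and $\log M=O(\log K+\log\log N+\log(1/\delta))$.

### 6.1 Element mapping

The sketch is an array of *cells*. It has $m=\lceil\delta^{-5}\rceil$ independent rows, and levels $0\le\ell\le\lceil\log(AN^2/\delta^2)\rceil$.

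In each row we hash every key to $h_x\sim\mathrm{Exp}(1)$. As in [2, 10], the exponential variables turn a sum into an extreme value. The *threshold* of $x$ at level $\ell$ is
$$T_x=\min\{w\in[N]:f(w)\ge2^\ell h_x\},$$
or $\infty$ if there is no such $w$.

For each element $(x,v)$ and each row, draw a fresh uniform $U\in[0,1)$, shared by all levels. The cell at level $\ell$ receives the output element
$$\big(x,\ \lfloor Mv/T_x+U\rfloor/M\big),$$
unless this value is zero.

Each cell feeds its output elements to $k=\lceil\delta^{-3}\rceil$ independent $\delta^7$-counters. Its *reading* is the median of their absolute Values, divided by the median of $|\xi|$. The cell is *positive* if its reading is at least $1-3\delta$.

Fix a cell. Put $\lambda=F/2^\ell$ and $u_x=w_x/T_x$, and let $\tilde u$ be the weight vector of its output elements. The cell is *hit* if $\max_xu_x\ge1$, and *missed* otherwise. It is *wrong* if it is hit and not positive, or missed and positive.

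**Lemma 6.1.** *We have $\Pr[\text{hit}]=1-e^{-\lambda}$ and $\mathsf E[\|\tilde u\|_1\mathbf 1_{\text{missed}}]\le H\lambda$. If $\lambda\le4\delta^2$, then*
$$\Pr[\text{wrong}]=O(\delta^3),\qquad\Pr[\text{hit or positive}]=O(\sqrt\lambda).$$

*Proof.* We have $u_x\ge1$ exactly when $h_x\le f(w_x)/2^\ell$. This gives the first claim.

For $w_x>0$ and $0<t\le1$, we have $u_x\ge t$ exactly when $h_x\le f(b)/2^\ell$, where $b=\min\{N,\lfloor w_x/t\rfloor\}$. By (1) and Lemma 2.1,
$$\sum_x\Pr[t\le u_x<1]\le\lambda\min\{A(t^{-q}-1),\ 4AK^2/t\}. \tag{12}$$
Let $u'$ be $u$ with all entries that are at least 1 replaced by zero. Its nonzero entries are at least $1/N$. Integrating (12) and using $p>q$,
$$\mathsf E\|u'\|_p^p\le C\lambda,\qquad\mathsf E\|u'\|_1\le H\lambda. \tag{13}$$
The rounding is unbiased, so the second claim follows.

Given $u$, the difference $d=\tilde u_x-u_x$ has $\mathsf E|d|\le2u_x$ and $\mathsf Ed^2\le u_x/M$. Since $|d|^p\le M^{1-p}|d|+M^{2-p}d^2$,
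$$\mathsf E\big[\|\tilde u-u\|_p^p\mathbf 1_{\text{missed}}\big]\le3M^{1-p}H\lambda\le3\delta^5\lambda. \tag{14}$$

Given $\tilde u$, the reading lies in $(1\pm2\delta)\|\tilde u\|_p$ except with probability $O(\delta^3)$. To see this, apply Hoeffding's inequality to the median of the exact stable sums, which deviates by more than a factor $1\pm\delta$ with probability at most $2e^{-c\delta^2k}$. By Theorem 4.4(a), the counter errors move the reading by more than $\delta\|\tilde u\|_p$ with probability $O(k\delta^7/\delta)$.

Suppose the cell is hit by a key $x$. Chebyshev's inequality gives $\tilde u_x\ge1-\delta$, except with probability $1/(M\delta^2)\le\delta^3$. An accurate reading is then at least $1-3\delta$.

Suppose the cell is missed and positive. By (14), $\|u'\|_p\ge1-6\delta$ outside an event of probability $O(\delta^3)$. By (12), some entry of $u'$ is at least $1-7\delta$ with probability $O(\delta\lambda)$. If there is no such entry, then
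$$\sum_{x\ne x'}(u'_xu'_{x'})^p\ge\|u'\|_p^p\big(\|u'\|_p^p-\|u'\|_\infty^p\big)\ge c\delta.$$
By independence and (13), the left side has expectation $O(\lambda^2)$. This case therefore has probability $O(\lambda^2/\delta)$. For $\lambda\le4\delta^2$, all these probabilities are $O(\delta^3)$.

Finally, $\mathsf E|\mathrm{Value}|\le C\|\tilde u\|_p$. By Markov's inequality, $\Pr[\text{positive}\mid\tilde u]\le C\|\tilde u\|_p$. By (13) and (14), $\Pr[\text{missed and positive}]\le C\lambda^{1/p}\le C\sqrt\lambda$. ∎

### 6.2 Compact representation

We truncate the array in two ways.

First, a cell becomes *saturated* if, for one of its counters, $|r|$ plus the body length exceeds $C_1\log M$. A saturated cell is stored as a flag. It remains saturated under merges and counts as positive.

Second, the sketch has a *floor*, initially 0, and it stores only the levels from the floor to the highest nonempty level. The encoding lists these two levels and two status bits per cell. Then, row by row in order of level, it lists the counter bodies and the differences of consecutive ranks in signed unary.

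A merge takes the larger floor and merges the cells at or above it. At each leaf and after each merge, we raise the floor one level at a time until the encoding fits in
$$s=C_2\,\delta^{-8}\log(1/\delta)\log M$$
bits. This is within the size claimed in Theorem 1(a).

Let $\ell^*$ be the level with $2\delta^2\le F/2^{\ell^*}<4\delta^2$. Call a cell *high* if its level is at least $\ell^*$. The terms hit and missed always refer to the full data set.

**Lemma 6.2.** *For suitable $C_1$ and $C_2$, with probability at least $0.9$ no missed high cell is ever saturated and no floor exceeds $\ell^*$.*

*Proof.* Consider the run in which no level is discarded. The sum of $\lambda$ over all high cells is $O(\delta^{-3})$, and $H\le\delta^5M$. By Lemma 6.1 and Markov's inequality, the following hold except with probability $O(\delta)$.

1. At most $\delta^{-4}$ high cells are hit.
2. The missed high cells receive total value at most $M$, and hence at most $M^2$ output elements.
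3. All cells above level $\ell^*+2\log M$ are empty.

For the last item, we used that a cell is nonempty with probability at most $(1+MH)\lambda$. Condition on hash values $h_x$ and output elements with these three properties. The counters are then independent.

Merging with an empty counter changes nothing. By property 2, we therefore need to examine the missed high cells at no more than $2M^2$ nodes. At each node, the weight vector of a nonempty such cell has $\ell_p$ norm in $[1/M,M]$.

By Theorem 4.4(b), a union bound over $M^{O(1)}$ events shows that none of these cells saturates, with probability at least $0.99$ for large $C_1$. By property 3 they contain $O(mk\log M)$ nonempty counters. By (11), with probability at least $0.99$ their total cost at every node is $O(mk\log(1/\delta)\log M)$.

It remains to bound the rank differences. In a given row, the thresholds are nondecreasing in $\ell$, and $U$ is shared. So the hit cells precede the missed ones, and at every node the output weights are coordinatewise nonincreasing in $\ell$.

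Among the missed cells, two consecutive ranks differ by at most the sum of the two costs plus the decrease in the logarithm of the norm. These decreases telescope to at most $2\log M$ per row. The first rank among the missed cells adds $O(\log M)$ bits per row.

By saturation and property 1, the hit high cells use $O(\delta^{-4}k\log M)$ bits. The status bits and the two level indices use $O(m\log M)$ bits. For large $C_2$, the encoding with floor $\ell^*$ therefore fits at every node. By induction up the tree, no floor passes $\ell^*$. ∎

### 6.3 The estimator

Let $\phi_\ell$ be the fraction of positive cells at level $\ell$. We return $2^\ell\phi_\ell$ for the highest stored level with $\phi_\ell\ge\delta^2$, or 0 if there is no such level.

*Proof of Theorem 1(a).* First consider the untruncated array, and apply Lemma 6.1 to the levels $\ell\ge\ell^*$.

At a level with $\lambda\le\delta^8$, the fraction of cells that are hit or positive reaches $\delta^2$ with probability $O(\sqrt\lambda/\delta^2)$. These probabilities sum to $O(\delta^2)$.

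There are $O(\log(1/\delta))$ other levels. At each of them, Chebyshev's inequality shows that, except with probability $O(\delta)$, the fraction of hit cells is $\lambda\pm O(\delta^3)$ and the fraction of wrong cells is $O(\delta^3)$.

Now assume these events and the conclusion of Lemma 6.2. For small $\delta$, they hold together with probability at least $2/3$. All high cells are stored, and saturation among them can only make a hit cell positive. So $\phi_\ell<\delta^2$ at the levels with $\lambda\le\delta^8$, and $\phi_\ell=\lambda\pm O(\delta^3)$ at the other levels $\ell\ge\ell^*$.

In particular $\phi_{\ell^*}\ge\delta^2$. The chosen level is thus at least $\ell^*$ and has $\lambda\ge\delta^2/2$. The estimate is
$$2^\ell\big(\lambda\pm O(\delta^3)\big)=(1\pm O(\delta))F.\qquad∎$$

## 7 Conclusion

For subquadratic statistics at fixed accuracy, the growth of $f(w)/w$ determines the sketch size. The optimal size is $\Theta(\log\log N+\log K)$ for both streaming and composable sketches, while sample-based sketches need $\Omega(K)$ bits.

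The optimal dependence on $\epsilon$ for general $f$ remains open. In particular, we do not know whether it can be made additive, as it is for moments. Condition (1) excludes quadratic growth and sharp jumps at large weights, where further parameters are likely to matter. Our streaming lower bound charges for any element counter that the algorithm keeps, and it would be interesting to know the answer when the position in the stream is free. Finally, the constants in Section 4 are large, and a practical version of the counter would be useful.
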